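# An Exact Entropy Threshold for Multi-model Estimation of Markov-Switching Nonlinear Systems with Known Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Markov-switching parameter of a nonlinear system can be recovered without error from noisy outputs. The state equation is noise-free, the input is i.i.d., and a bounded output is measured in Gaussian noise. The initial state is drawn from an ergodic stationary law and is known exactly. Let $H$ be the entropy rate of the switching and $I$ the information rate from the trajectory to the output. Under a nondegeneracy condition, which a rank test guarantees for analytic systems, the uncertainty left in the next parameter value after the whole future record is seen equals $\max(H-I,0)$. Thus the credit of the true parameter history tends to one if and only if $H\le I$. For observable systems, the optimal filter forgets the initial state if and only if $H\ge I$. We prove the same laws without any input for circle maps of slope greater than two, for almost every choice of offsets. For these maps and $H<I$, a polynomially growing bank of models is necessary and sufficient to retain the true history with high probability.

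*Key words:* Parameter Estimation; Nonlinear Systems; Multiple Models; Entropy; Filter Stability.

## 1 Introduction

A parameter that jumps among finitely many values is commonly estimated by running several models beside the plant. Petridis and Kehagias (1998) proposed such an algorithm for nonlinear systems with a noise-free state equation and Markovian switching. Each model earns credit according to its output error. Under a sufficient condition of slow switching, they proved convergence of a deterministic approximation to the credits. They named as their final goal a proof that the actual credit of the best model tends to one.

Behind this goal lies a question about the system itself: *how slow must the switching be for the parameter to become known with certainty?* At a fixed switching rate a very recent switch cannot be excluded, so the question concerns past values. We answer it by a necessary and sufficient condition, assuming Gaussian noise and an exactly known initial state.

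When the observations are conditionally independent given the parameter, the optimal error at switching rate $\epsilon$ has order $\epsilon\log(1/\epsilon)$ (Khasminskii & Zeitouni, 1996; see Pambukyan & Nersisyan, 2026, for window rules). In that setting the exact switching times always remain uncertain. For deterministic dynamics with unknown initial state, a constant parameter can often be estimated consistently (McGoff et al., 2015), even when the trajectory cannot (Lalley & Nobel, 2006).

The closest ideas come from coding theory. Random tree codes transmit a source with vanishing error when its entropy is below the information rate of the channel (Forney, 1974; Hellman, 1975; Sahai & Mitter, 2006), and chaotic maps have been proposed as encoders (Chen & Wornell, 1998). Those encoders are designed for the purpose. We show that a given nonlinear plant obeys the same law, and we borrow from this literature the classification of wrong paths by their first error.

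The result also bears on nonlinear filtering. An argument of Kunita (1971) asserts that the filter forgets an exactly known initial state whenever the signal has a trivial remote past. Baxendale, Chigansky and Liptser (2004) found a gap in it. Van Handel (2009a) proved the assertion under a stronger ergodicity assumption, and later disproved it in general, using random walk in random scenery at small noise (van Handel, 2012). Rebeschini and van Handel (2015) exhibited phase transitions in infinite-dimensional models. We obtain smooth counterexamples on the circle at every noise level, and we locate the transition exactly. To our knowledge, no exact threshold of this kind was known.

## 2 The Parameter Estimation Algorithm

Consider the system
$$x_s=f(x_{s-1},u_s;z_s),\qquad y_s=g(x_{s-1},u_s;z_s)+w_s. \tag{1}$$
The state lies in a standard Borel space, and $f,g$ are measurable. The index $z_s\in\{1,\dots,K\}$ of the active parameter is a Markov chain with matrix $P$, where $K\ge2$. The observed inputs $u_s\in\mathbb R^J$ are i.i.d., possibly constant. The noises $w_s\in\mathbb R^M$ are i.i.d. with the $N(0,\sigma^2\mathrm{Id})$ density $\phi$. The inputs, the noises, the randomness driving the transitions and the initial condition are independent. Write
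$$\xi_s=(x_s,z_s),\qquad o_s=(u_s,y_s),\qquad \bar y_s=y_s-w_s,$$
and $o_{s:t}=(o_s,\dots,o_t)$.

We attach a model to each *word* $v=v_{1:t}$ of parameter indices. It starts from $(x_0^v,v_0)=\xi_0$ and evolves by
$$x_s^v=f(x^v_{s-1},u_s;v_s),\qquad y_s^v=g(x^v_{s-1},u_s;v_s). \tag{2}$$
The credits are updated by
$$\pi_t(v_{1:t})\ \propto\ \pi_{t-1}(v_{1:t-1})\,P_{v_{t-1}v_t}\,e^{-|y_t-y_t^v|^2/2\sigma^2}, \tag{3}$$
and normalized to sum to one. For $s<t$, let $\pi_t(v_{1:s})$ be the total credit of the words beginning with $v_{1:s}$. By Bayes' rule, $\pi_t$ is the law of $z_{1:t}$ given $(\xi_0,o_{1:t})$. The estimate $\hat z^{\,t}$ is a word of largest credit.

The *pruned algorithm* lets each retained word produce its $K$ extensions, and keeps the $N_t$ extensions of largest credit. This is the M-algorithm of tree decoding; Tugnait (1982) used such pruning for switching linear systems.

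## 3 Convergence

We use the following conditions.

**(A1)** $P$ is primitive and $g$ is bounded. The chain $\xi_s$ has an ergodic stationary law $\mu$. The initial condition $\xi_0$ has law $\mu$ and is known exactly.

**(A2)** Let $\xi_s,\xi_s'$ be two copies of the chain with the same $\xi_0$, the same inputs, and conditionally independent switchings. For some $r\ge1$, the law of $(\xi_r,\xi_r')$ restricted to the event $z_1\ne z_1'$ has a density $D$ with respect to $\mu\otimes\mu$, and $\int D\log^+D\,d(\mu\otimes\mu)<\infty$.

**(A3)** For some $m$, the pair $(x_0,z_1)$ is almost surely a function of $(u_{1:m},\bar y_{1:m})$.

Condition (A2) says that after a wrong choice the model state is not rigidly tied to the true state. Section 4 gives a test for it. Condition (A3) is observability in the absence of noise.

Let Ent denote entropy and MI mutual information, in nats. Define
$$H=\mathrm{Ent}(z_1\mid z_0),\qquad I=\lim_{n\to\infty}\frac1n\,\mathrm{MI}(\xi_{0:n};y_{1:n}\mid u_{1:n}). \tag{4}$$
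Under (A1) we have $H>0$, and the limit exists by Lemma 5. Note that $I$ is computed *without* conditioning on $\xi_0$.

We say that *the filter forgets* if, for every bounded measurable $\psi$,
$$E\,\big|E[\psi(x_t,z_{t+1})\mid \xi_0,o_{1:t}]-E[\psi(x_t,z_{t+1})\mid o_{1:t}]\big|\to0\qquad(t\to\infty).$$

**Theorem 1** *Suppose that (A1) and (A2) hold.*

*(i) We have*
$$\mathrm{Ent}(z_1\mid \xi_0,o_{1:\infty})=(H-I)^+. \tag{5}$$
*If $H\le I$, then $\lim_{t\to\infty}\pi_t(z_{1:s})=1$ almost surely, for every $s$. If $H>I$, every estimator of $z_s$ from $(\xi_0,o_{1:\infty})$ errs with probability at least a positive constant that depends only on $H-I$ and $K$.*

*(ii) If $H<I$, the delay is uniform in time:*
$$\lim_{\ell\to\infty}\ \sup_{t>\ell}\ \Pr\big(\hat z^{\,t}_{1:t-\ell}\ne z_{1:t-\ell}\big)=0 .$$

*(iii) If $H<I$, the filter does not forget. If $H\ge I$ and (A3) holds, the filter forgets.*

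The Kolmogorov–Sinai entropy of the state dynamics, for known driving signals, is
$$h=\sup_\alpha\lim_{n\to\infty}\frac1n\mathrm{Ent}\big(\alpha(x_0),\dots,\alpha(x_{n-1})\mid z_{1:n},u_{1:n}\big),$$
where $\alpha$ ranges over finite-valued measurable functions. We call the system *chaotic* if $h>0$.

**Corollary 2** *Suppose that (A1)–(A3) hold and the system is chaotic. Then there is $\sigma_c\in(0,\infty)$ such that $H<I$ for $\sigma<\sigma_c$ and $H>I$ for $\sigma>\sigma_c$.*

All proofs are given in the Appendix.

**Remark 1:** The exact condition of slow switching is $H\le I$. It involves no limit of rare switches and no stability assumption. Part (ii) bounds the probability of even one mistake in an arbitrarily long history.

**Remark 2:** Instability is what makes $H<I$ possible. Suppose that $f$ is a uniform contraction of a bounded state space and $g$ is uniformly Lipschitz in the state. Then $\mathrm{MI}(x_0;y_{1:n}\mid z_{0:n},u_{1:n})$ is bounded, so $I\le H$. In a chaotic system, by contrast, a model that misplaces one switch by one step keeps paying for it.

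**Remark 3:** The output reveals information about the initial state at the rate $(I-H)^+$; see (A.5). Thus the information rate $I$ is spent first on the switching, and only the surplus goes to the initial state.

## 4 Examples

We first give a test for (A2) in systems with an input.

**Proposition 3** *Assume (A1). Let the states lie in a compact subset of $\mathbb R^d$ or of the torus $\mathbb T^d$, and let each $f(\cdot,\cdot\,;k)$ be real analytic on $\mathbb R^d\times\mathbb R^J$, respectively $\mathbb T^d\times\mathbb R^J$. Let the input have a bounded density of compact support. Then (A2) holds if, for some $r$ and all words $v,v'$ of length $r$ with $v_1\ne v_1'$, one of the following is true.*

*(a) For every $x_0$, the map $u_{1:r}\mapsto(x_r^v,x_r^{v'})$ has rank $2d$ at some point.*

*(b) The law of $x_0$ has a bounded density, and the map $(x_0,u_{1:r})\mapsto(x_r^v,x_r^{v'})$ has rank $2d$ at some point.*

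For instance, take $f(x,u;k)=F_k(x)+u$ on $\mathbb T^d$, with analytic $F_k$ and uniform input. Condition (b) holds with $r=1$ as soon as $\det(F_j'-F_k')$ is not identically zero for $j\ne k$. If $g$ is an injective function of $x$, then (A3) holds too.

The threshold does not depend on the presence of a random input. Consider
$$x_s=F_{z_s}(x_{s-1})+\theta_{z_s}\pmod 1,\qquad y_s=g(x_{s-1})+w_s. \tag{6}$$
Here the $F_k$ are $C^2$ maps of the circle with $F_k'\ge b>2$, and $g$ is Lipschitz and injective, for example $g(x)=(\cos2\pi x,\sin2\pi x)$. The matrix $P$ is primitive, and $\mu$ is the absolutely continuous stationary law (Lemma 8).

**Theorem 4** *Fix $F_1,\dots,F_K$, $g$, $P$ and $\sigma>0$ as above, and let $\xi_0\sim\mu$ be known. For Lebesgue almost every $\theta\in[0,1]^K$ the following hold.*

*(i) Condition (A3) and all conclusions of Theorem 1 are true.*

*(ii) $I_0\le I\le\|g\|_\infty^2/2\sigma^2$, where $I_0>0$ does not depend on $P$ or $\theta$. This part holds for every $\theta$.*

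*(iii) If $H<I$, there are $C,c,\beta>0$ with the following property. For $A\ge1$, the pruned algorithm with $N_t=\lceil(At)^\beta\rceil$ retains the true word forever with probability at least $1-C/A^2$. The probability that it retains the true word at time $t$, yet errs at some position $s\le t-\ell$, is at most $Ce^{-c\ell}$.*

*(iv) There is $\beta'>0$ such that any rule which selects $O(t^{\beta'})$ words from $(\xi_0,o_{1:t})$ almost surely omits $z_{1:t}$ for infinitely many $t$.*

*(v) The stationary chain $\xi_s$ has a trivial remote past.*

**Remark 4:** If $P_{kk}\ge1-\epsilon$ for all $k$, then $H=O(\epsilon\log(1/\epsilon))$. By (ii), slow switching therefore permits exact recovery at every noise level. The required slowness does not depend on $\theta$, even when the $F_k$ coincide and the offsets are arbitrarily close together. The constants in (iii) do depend on $\theta$.

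**Remark 5:** When $H<I$, system (6) is a Feller signal on a compact space, with trivial remote past and additive Gaussian noise, whose filter does not forget. This contradicts the discrete-time form of Kunita's assertion.

**Remark 6:** Some nondegeneracy is needed in both theorems. Take $F_1(x)=3x$, $F_2(x)=4x$, $\theta=0$ and $P>0$. The words $12$ and $21$ lead to the same state, so they can never be distinguished with certainty. Yet $H<I$ when the switching is slow.

## 5 Conclusions

For the systems considered here, the comparison of $H$ with $I$ decides whether the credit of the true history tends to one. Under observability it also decides whether the filter forgets. For system (6) with $H<I$, selection by credit attains exact recovery with polynomially many models, with probability as close to one as desired.

The results concern the branching bank (2)–(3), not the original bank of $K$ models. They use Gaussian noise, an exact initial state and exact simulation, and we claim no robustness to state noise. The best exponent in Theorem 4(iii), and a polynomial bank in the generality of Theorem 1, remain open.

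## A Appendix: Proofs of the Convergence Theorems

Extend $(\xi_s,u_s,w_s)$ to a two-sided stationary process. It is ergodic by (A1). The letters $C,c$ denote positive constants that may change from line to line.

For $s<t$, start the models (2) from a point $\xi$ at time $s$, and put
$$Z_{s,t}(\xi)=\sum_{v_{s+1:t}}\ \prod_{i=s+1}^tP_{v_{i-1}v_i}\,\phi(y_i-y_i^v),\qquad p_{s,t}=\int Z_{s,t}(\xi)\,\mu(d\xi).$$
Write $Z_{s,t}=Z_{s,t}(\xi_s)$. Then $Z_{s,t}$ is the density of $y_{s+1:t}$ given $(\xi_s,u_{s+1:t})$, and $p_{s,t}$ is its density given $u_{s+1:t}$ alone.

The term of the true word in $Z_{s,t}$ is
$$W_{s,t}=\prod_{i=s+1}^tP_{z_{i-1}z_i}\phi(w_i).$$
Let $B_{s,t}$ be the part of $Z_{s,t}$ due to words with $v_{s+1}\ne z_{s+1}$, and put $\rho_k=B_{-k,0}/W_{-k,0}$. Classifying words by their first error gives
$$\frac{Z_{-n,0}}{W_{-n,0}}=1+\sum_{k=1}^n\rho_k. \tag{A.1}$$
By stationarity, the left side has the law of $1/\pi_n(z_{1:n})$.

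### A.1 General systems

**Lemma 5** *Under (A1), $n^{-1}\log p_{-n,0}$ converges to a finite constant $\kappa$, the limit in (4) exists, and*
$$n^{-1}\log(W_{-n,0}/p_{-n,0})\to I-H. \tag{A.2}$$
*Both random sequences converge almost surely and in $L^1$.*

**Proof** We use the following theorem of Barron (1985). Suppose that the $n$-blocks of a stationary ergodic process on a standard Borel space have densities $q_n$ with respect to an i.i.d. law, and that $E\log q_n=O(n)$. Then $n^{-1}\log q_n$ converges almost surely and in $L^1$ to a constant.

Apply it to the time reversal of $(o_s)$, with reference law $\mathrm{Law}(u_1)\otimes\phi$. Then $q_n=p_{-n,0}/\prod_s\phi(y_s)$. Convexity of relative entropy gives $E\log q_n\le n\|g\|_\infty^2/2\sigma^2$. The ergodic theorem applies to $\sum_s\log\phi(y_s)$, which proves the first claim.

The mutual information in (4) equals $nE\log\phi(w_1)-E\log p_{0,n}$, so $I=E\log\phi(w_1)-\kappa$. Finally, the ergodic theorem gives $n^{-1}\log W_{-n,0}\to E\log\phi(w_1)-H$. ∎

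The main estimate says that the descendants of a wrong choice explain the data no better, exponentially, than models started from a random state.

**Lemma 6** *Under (A1) and (A2),*
$$\limsup_{n\to\infty}n^{-1}\log B_{-n,0}\le\kappa\quad\text{almost surely}. \tag{A.3}$$

**Proof** Let $n>r$ and $\eta>0$. For a word $v$ of length $r$, put $\xi_r^v=(x_r^v,v_r)$, and let $P(v\mid z_0)$ be its probability given $z_0$. Since $\phi$ is bounded,
$$B_{0,n}\le C\sum_{v:\,v_1\ne z_1}P(v\mid z_0)\,Z_{r,n}(\xi_r^v).$$
Let $B^*$ be the last sum restricted to words with $D(\xi_r,\xi_r^v)\le e^{\eta n}$. Given $\xi_r$, the data after time $r$ are independent of everything up to time $r$. Therefore
$$E\frac{B^*}{p_{r,n}}=\iint_{D\le e^{\eta n}}D(\xi,\xi')\,E\Big[\frac{Z_{r,n}(\xi')}{p_{r,n}}\,\Big|\,\xi_r=\xi\Big]\mu(d\xi')\mu(d\xi)\le e^{\eta n},$$
because $\int Z_{r,n}(\xi')\mu(d\xi')=p_{r,n}$.

Nonzero values of $P(v\mid z_0)$ are bounded below. Hence the restriction removes a nonzero term with probability at most $C\int D\,1\{\log D>\eta n\}\,d(\mu\otimes\mu)$. This is summable in $n$ by (A2). Together with Markov's inequality, it follows that
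$$\sum_n\Pr\big(B_{0,n}>Ce^{2\eta n}p_{r,n}\big)<\infty.$$
By stationarity and the Borel–Cantelli lemma, almost surely $B_{-n,0}\le Ce^{2\eta n}p_{-n+r,0}$ for all large $n$. Apply Lemma 5 and let $\eta\to0$. ∎

Theorem 1 follows from Lemma 6 and the next lemma.

**Lemma 7** *Conditions (A1) and (A.3) imply all conclusions of Theorem 1.*

**Proof** By Lemma 5 and (A.3), $\limsup_k k^{-1}\log\rho_k\le H-I$ almost surely.

*Part (ii).* If $H<I$, then $S_\ell=\sum_{k>\ell}\rho_k$ tends to zero almost surely. Shift time $t$ to $0$. A word that errs at or before time $-\ell$ can have as much credit as the true word only if $S_\ell\ge1$. So the error probability is at most $\Pr(S_\ell\ge1)$, for every $t$.

*Part (i).* Put $T_n=n^{-1}\log(Z_{-n,0}/W_{-n,0})\ge0$. By (A.1), $\limsup T_n\le(H-I)^+$.

Since $Z_{-n,0}$ is the true conditional density of the outputs and $p_{-n,0}$ is another density, $E[p_{-n,0}/Z_{-n,0}]=1$. Thus almost surely $Z_{-n,0}\ge n^{-2}p_{-n,0}$ for large $n$, and (A.2) gives $\liminf T_n\ge H-I$.

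Moreover $Ee^{nT_n}=E[1/\pi_n(z_{1:n})]\le K^n$, so the $T_n$ are uniformly integrable. We conclude that
$$n^{-1}\mathrm{Ent}(z_{1:n}\mid\xi_0,o_{1:n})=ET_n\to(H-I)^+. \tag{A.4}$$

The variables $\xi_0,z_{1:s-1},u_{1:s-1}$ determine $\xi_{s-1}$. The chain rule, the Markov property and stationarity therefore give
$$\mathrm{Ent}(z_{1:n}\mid\xi_0,o_{1:n})=\sum_{s=1}^n\mathrm{Ent}(z_s\mid\xi_{s-1},o_{s:n})=\sum_{k=1}^n\mathrm{Ent}(z_1\mid\xi_0,o_{1:k}).$$
The terms of the last sum decrease to $\mathrm{Ent}(z_1\mid\xi_0,o_{1:\infty})$. With (A.4), this proves (5).

If $H\le I$, then by (5) and stationarity each $z_s$ is a function of $(\xi_{s-1},o_{s:\infty})$. By induction $z_{1:s}$ is a function of $(\xi_0,o_{1:\infty})$, and martingale convergence gives $\pi_t(z_{1:s})\to1$.

If $H>I$, additional conditioning on $z_{1:s-1}$ shows that $\mathrm{Ent}(z_s\mid\xi_0,o_{1:\infty})\ge H-I$. Fano's inequality gives the bound on the error.

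*Part (iii).* By (A.2) and (A.4),
$$n^{-1}\mathrm{MI}(\xi_0;o_{1:n})=n^{-1}E\log(Z_{0,n}/p_{0,n})\to(I-H)^+. \tag{A.5}$$
We pass from forecasts to filters through observability, as in van Handel (2009b) and Chigansky and van Handel (2010).

Let $\mathcal G$ be generated by $(o_s)_{s\le0}$. Let $\mathcal G_n$ be generated by $\mathcal G$ and $(\xi_s)_{s\le-n}$, and put $\mathcal G_\infty=\bigcap_n\mathcal G_n$. By stationarity, the Markov property and martingale convergence, the filter forgets exactly when $(x_0,z_1)$ has the same conditional law given $\mathcal G_\infty$ as given $\mathcal G$.

Fix $m\ge1$ and put $d_n=\mathrm{MI}(\xi_0;o_{n+1:n+m}\mid o_{1:n})$. In terms of differential entropies, which are finite here,
$$d_n=\mathrm{Ent}(y_{1:m}\mid u_{1:m},o_{-n+1:0})-\mathrm{Ent}(y_{1:m}\mid u_{1:m},\mathcal G_n).$$
Hence $d_n$ is nonincreasing. Since $\sum_{j=0}^{N-1}d_{jm}=\mathrm{MI}(\xi_0;o_{1:Nm})$, its limit is $m(I-H)^+$.

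Suppose $H\ge I$, and take $m$ from (A3). By Pinsker's inequality and martingale convergence, $o_{1:m}$ has the same conditional law given $\mathcal G_\infty$ as given $\mathcal G$. Divide the conditional characteristic functions by that of the independent Gaussian noise. This shows that the same is true of $(u_{1:m},\bar y_{1:m})$, and by (A3) it is true of $(x_0,z_1)$. The filter forgets.

Conversely, suppose that the filter forgets, and take $m=1$. For each $(u,y)$, the two forecast densities are conditional expectations of $\phi(y-g(x_n,u;z_{n+1}))$, so their difference tends to zero in probability. Both lie between $e^{-C(1+|y|)}\phi(y)$ and $e^{C(1+|y|)}\phi(y)$. Dominated convergence gives $d_n\to0$, so $H\ge I$. ∎

**Proof of Corollary 2** Choose $\alpha$ for which the limit $h_\alpha$ in the definition of $h$ is positive. Put $V_s=(\alpha(x_{s-1}),z_s)$. By (A3), $V_1$ is a finite-valued function of $(u_{1:m},\bar y_{1:m})$. Approximate the indicators of its values in $L^1$ by bounded continuous functions. This shows that $V_1$ can be estimated from $o_{1:m}$ with error probability tending to zero as $\sigma\to0$. By Fano's inequality, $\eta(\sigma)=\mathrm{Ent}(V_1\mid o_{1:m})\to0$.

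Data processing gives
$$\mathrm{MI}(\xi_{0:n+m};y_{1:n+m}\mid u_{1:n+m})\ge\mathrm{Ent}(V_{1:n}\mid u_{1:n})-n\eta(\sigma).$$
Hence $I\ge H+h_\alpha-\eta(\sigma)$, which exceeds $H$ for small $\sigma$.

The mutual information of a Gaussian channel with a fixed input law is nondecreasing and concave in $\sigma^{-2}$ (Guo, Shamai & Verdú, 2005). So is $I$. Also $I\le\|g\|_\infty^2/2\sigma^2$, by the capacity bound for that channel. Such a function crosses the level $H>0$ exactly once. ∎

**Proof of Proposition 3** Fix $v,v'$. Let $\Psi$ be the map in (a) or (b), and let $q$ be the dimension of its random argument. That argument has a bounded density and ranges over a compact set. Let $\Delta$ be the largest modulus of a $2d\times2d$ minor of $\Psi'$. In case (a), all estimates below are uniform in $x_0$, by compactness.

By analyticity, at every point some minor has a nonzero directional derivative of finite order, possibly zero. Finitely many neighborhoods on which such a derivative is bounded away from zero cover the compact set. A function on an interval whose $k$-th derivative is bounded away from zero has modulus below $\tau$ on a set of length $O(\tau^{1/k})$. Hence $\Pr(\Delta<\tau)\le C\tau^a$ for some $a>0$.

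The set $\{\Delta\ge\tau\}$ is covered by $C\tau^{-q}$ balls of radius $c\tau$ centered in it. On each ball, $\Psi$ supplemented by $q-2d$ coordinates is injective, with Jacobian at least $\tau/2$ in modulus. Thus, for every Borel set $E$,
$$\Pr(\Psi\in E)\le C\tau^a+C\tau^{-q-1}\mathrm{vol}(E).$$
Optimizing in $\tau$ gives $\Pr(\Psi\in E)\le C\,\mathrm{vol}(E)^{a'}$ with $a'>0$.

Sum over $v,v'$. The measure in (A2) then has a Lebesgue density $j$, and it gives the set $\{j>T\}$ mass at most $CT^{-a'}$. Therefore $\int j\log^+j<\infty$.

Both marginals of this measure are absolutely continuous and bounded by $\mu$. Their densities are thus at most $\nu$, the density of the absolutely continuous part of $\mu$. We may take $D=j/(\nu\otimes\nu)$, set to zero where either coordinate lies in a Lebesgue null set carrying the singular part of $\mu$. Then
$$\int D\log^+D\,d(\mu\otimes\mu)\le\int j\log^+j+2\int\nu\log^+(1/\nu).$$
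This is finite because the state set has finite volume. ∎

### A.2 Expanding maps without input

From now on we consider system (6).

**Lemma 8** *The chain $\xi_s$ has a unique absolutely continuous stationary law $\mu$, which is ergodic. Its density is log-Lipschitz in $x$ and lies in $[c,C]$, uniformly in $\theta$. The chain converges to $\mu$ in total variation, uniformly over initial densities with a given bound on the log-Lipschitz constant in $x$.*

**Proof** This is the standard coupling argument for expanding maps. A density on $\mathbb T\times\{1,\dots,K\}$ has $K$ components, and we allow some of them to vanish identically. One step changes a common log-Lipschitz bound $\Lambda$ into $(\Lambda+C_0)/b$, where $C_0\ge1$ bounds $|F_k''|/F_k'$.

Start with the bound $2C_0$. After a fixed number of steps the bound is $C_0$, and every component has mass bounded below, because $P$ is primitive. The density is then at least some $2c>0$. Subtracting the constant $c$ at most doubles the log-Lipschitz bound.

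Repeating this shows that any two such initial laws approach each other geometrically, with constants independent of $\theta$. This gives $\mu$, its bounds and the convergence. These densities span a dense subspace of $L^1$, which gives uniqueness and mixing. ∎

Conditioning on an output $y$ adds at most $C(1+|y|)/\sigma^2$ to the log-Lipschitz bound, with $C$ independent of $\sigma$. Hence the density of $\xi_L$ given $y_{1:L}$ has log-Lipschitz constant at most
$$C+C\sigma^{-2}(1+\Lambda_L),\qquad \Lambda_L=\sum_{s=1}^Lb^{-(L-s)}|y_s|. \tag{A.6}$$

Without an input the pair $(x_r,x_r')$ lies on finitely many curves, so (A2) fails. We average over $\theta$ instead, adapting the transversality method for self-affine sets (Falconer, 1988; Solomyak, 1998).

**Lemma 9** *For almost every $\theta$ and every $\eta>0$, there are $C,c>0$ such that $\Pr(B_{0,n}>e^{\eta n}p_{0,n})\le Ce^{-cn}$ for all $n$.*

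**Proof** Lift the maps to $\mathbb R$. For a word $v$ of length $n$, let $G^\theta_{v,i}$ be the composition of its first $i$ maps $F_{v_j}+\theta_{v_j}$, and let $P(v)$ be its stationary probability. Fix $y_{1:n}$ with $\max_s|y_s|\le n$, and put
$$L_v(\theta,x)=\prod_{s=1}^n\phi\big(y_s-g(G^\theta_{v,s-1}x)\big),\qquad \tilde p(\theta)=\sum_vP(v)\int_0^1L_v(\theta,x)\,dx .$$
These functions have period one in $x$ and in each $\theta_k$. By Lemma 8, $c\tilde p\le p_{0,n}\le C\tilde p$.

*Moving the parameter with the final state fixed.* Let $e\in\mathbb R^K$ satisfy $\max_k|e_k|\le1$. Define $x^v(\tau)$ by
$$G_{v,n}^{\theta+\tau e}(x^v(\tau))=G^\theta_{v,n}(x).$$
The states $X_i(\tau)=G_{v,i}^{\theta+\tau e}(x^v(\tau))$ obey
$$\dot X_n=0,\qquad \dot X_{i-1}=\frac{\dot X_i-e_{v_i}}{F'_{v_i}(X_{i-1})}. \tag{A.7}$$
Hence $|\dot X_i|\le1/(b-1)<1$. For $0\le\tau\le n^{-2}$, both
$$\frac{L_v(\theta+\tau e,x^v(\tau))}{L_v(\theta,x)}\qquad\text{and}\qquad\frac{\partial x^v(\tau)}{\partial x}=\prod_{i=1}^n\frac{F'_{v_i}(X_{i-1}(0))}{F'_{v_i}(X_{i-1}(\tau))}$$
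therefore lie in $[c,C]$. The map $x\mapsto x^v(\tau)$ induces a diffeomorphism of the circle. Substituting it in each integral shows that $\tilde p(\theta+\tau e)/\tilde p(\theta)\in[c,C]$ too.

*Separating two initial states.* Let $v_1\ne v_1'$. Choose $e_{v_1}=1$, $e_{v_1'}=-1$, and all other entries zero. By (A.7) and $b>2$,
$$\dot x^v\le-c,\qquad\dot x^{v'}\ge c,\qquad\text{where } c=\frac{b-2}{(b-1)\max_{k,x}F_k'(x)}.$$
Consider the flow
$$\Phi_\tau(\theta,x,x')=\big(\theta+\tau e,\ x^v(\tau),\ (x')^{v'}(\tau)\big).$$
The difference $x'-x$ increases strictly along it. So the map $(\theta,x,\tau)\mapsto\Phi_\tau(\theta,x,x)$ is injective. Its Jacobian has modulus $|\det\Phi_\tau'|\cdot(\dot x^{v'}-\dot x^v)|_{\tau=0}$. The matrix $\Phi_\tau'$ is triangular, so this is bounded below for $0\le\tau\le n^{-2}$.

Over the same times, the function $\Gamma(\theta,x,x')=L_v(\theta,x)L_{v'}(\theta,x')/\tilde p(\theta)$ changes by a bounded factor along the flow. The image of $[0,1]^{K+1}\times[0,n^{-2}]$ lies in $[-1,2]^{K+2}$. A change of variables and periodicity give
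$$\int_{[0,1]^{K+1}}\Gamma(\theta,x,x)\,dx\,d\theta\le Cn^2\int_{[0,1]^{K+2}}\Gamma(\theta,x,x')\,dx\,dx'\,d\theta. \tag{A.8}$$

*Averaging.* Multiply (A.8) by $P(v)P(v')$, sum over pairs with $v_1\ne v_1'$, and integrate over $\max_s|y_s|\le n$. The right side becomes at most $Cn^2\iint\tilde p\,dy\,d\theta\le Cn^2$. On the left, regard $v$ as the true word. Since $P(v\mid z_0)\le CP(v)$ and $\mu$ has a bounded density, we obtain
$$\int_{[0,1]^K}E_\theta\Big[\frac{B_{0,n}}{p_{0,n}}\,1\{\max_s|y_s|\le n\}\Big]d\theta\le Cn^2 .$$
Divide by $n^4$ and sum over $n$. For almost every $\theta$, the expectation is therefore at most $C_\theta n^4$ for all $n$. Markov's inequality and the Gaussian tail bound complete the proof. ∎

**Lemma 10** *If $H<I$, there are $C,c>0$ such that $\Pr(p_{0,n}/W_{0,n}>e^{-cn})\le Ce^{-cn}$ for all $n$.*

**Proof** Put $R_{s,t}=p_{s,t}/W_{s,t}$. By (A.6) and Lemma 8, the law of $\xi_L$ given $y_{1:L}$ is at most $e^{C_1(1+\Lambda_L)}\mu$. Hence, for $n>L$,
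$$R_{0,n}\le e^{C_1(1+\Lambda_L)}R_{0,L}R_{L,n}.$$
Iterate this over blocks of length $L$. Given the state at its end, a block is independent of all later blocks. Integrating out the blocks from first to last gives, for $0<a\le1$,
$$ER_{0,n}^a\le C_L\,\gamma^{\lfloor n/L\rfloor},\qquad \gamma=\operatorname{ess\,sup}E\big[R_{0,L}^a\,e^{C_1(1+\Lambda_L)}\mid\xi_L\big]. \tag{A.9}$$
The factor $C_L$ accounts for the last incomplete block, by means of the bound
$$|\log R_{0,k}|\le C\sum_{s=1}^k(1+|y_s|). \tag{A.10}$$

Given $\xi_L$, a block is specified by the indices $z_{0:L-1}$, an inverse branch, and $y_{1:L}$. Keep these fixed and move $x_L$ within $[0,1]$. Then $x_s$ moves by at most $b^{-(L-s)}$. So the conditional density of the block, and the value of $R_{0,L}$, change by factors of at most $e^{C(1+\Lambda_L)}$. Averaging over $x_L$, and using that each value of $z_L$ has probability bounded below, we get
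$$\gamma\le E\big[R_{0,L}^a\,e^{C(1+\Lambda_L)}\big]\le C_2\,(ER_{0,L}^{2a})^{1/2}.$$
Here $C_2$ does not depend on $L$ or $a$, since the exponential moments of $\Lambda_L$ are bounded in $L$.

Take $a=A/L$ with $A$ fixed. By (A.10) and Jensen's inequality, the variables $R_{0,L}^{2A/L}$ are uniformly integrable. By (A.2), their means tend to $e^{-2A(I-H)}$. Choosing $A$ and then $L$ large gives $\gamma<1$. Now apply Markov's inequality to (A.9). ∎

**Proof of Theorem 4**

*Part (i).* Lemma 9, stationarity and the Borel–Cantelli lemma give (A.3), so Lemma 7 applies. Since $g$ is injective, $\bar y_{1:2}$ determines $(x_0,x_1)$. By Fubini's theorem, for almost every $\theta$ the $K$ points $F_k(x)+\theta_k$ are distinct modulo one for almost every $x$. This gives (A3).

*Part (ii).* The upper bound is the Gaussian capacity bound. For the lower bound, consider the event
$$E_n=\Big\{\sum_{s=1}^n|y_s-g(x_{s-1})|^2\le(M\sigma^2+\eta)n\Big\}.$$
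Its probability tends to one. Suppose instead that $y$ is generated by an independent trajectory $x'$. If $\sum_{s<n}|g(x_s')-g(x_s)|^2\ge2\eta n$, Gaussian tail bounds give $E_n$ conditional probability at most $Ce^{-cn}$.

Otherwise, by injectivity of $g$ and compactness, $x_s'$ is at distance less than $1/(2\max F_k')$ from $x_s$ at all but $C\eta n$ times. At such a time, at most one preimage of $x'_{s+1}$ is possible. Given the word of $x'$ and its endpoint $x_n'$, there are thus at most $C2^{n/2}$ possible backward orbits if $\eta$ is small. Each contributes at most $C2^{-n}$ to the density of $x_n'$. This case therefore has probability at most $C2^{-n/2}$.

So $E_n$ has probability at most $Ce^{-I_0n}$ under the product law, where $I_0>0$ depends only on the $F_k$, $g$ and $\sigma$. Data processing for relative entropy gives $I\ge I_0$.

*Part (iii).* Lemmas 9 and 10 give $\Pr(\rho_k>e^{-ck})\le Ce^{-ck}$. Hence $\Pr(S_\ell\ge1)\le Ce^{-c\ell}$. While the true word is retained, the leading word has at least as much credit. The bound on the delay follows as in Lemma 7.

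By (A.1), $1/\pi_t(z_{1:t})$ is stochastically dominated by $Z_{-\ell,0}/W_{-\ell,0}+S_\ell$, and the first term has mean at most $K^\ell$. Choosing $K^\ell$ of order $\sqrt N$ gives
$$\Pr\big(\pi_t(z_{1:t})<1/N\big)\le CN^{-a}$$
for some $a>0$, uniformly in $t$.

Pruning does not change ratios of credits. The true word can be discarded at time $t$ only if $N_t$ other words have at least as much credit, and then $\pi_t(z_{1:t})<1/N_t$. With $\beta=2/a$, the probability that this ever happens is at most $C\sum_t(At)^{-2}$.

*Part (iv).* We use the noise-burst argument of Jacobs and Berlekamp (1967). Let $N=O(T^{\beta'})$ bound the list sizes up to time $2T$. Since $P$ is primitive and $K\ge2$, there is $k\le C_3\log N+C_3$ such that every index has more than $N$ continuations of length $k$ with positive probability. Divide $(T,2T]$ into blocks of length $k$.

Condition on everything before a block. Each of these continuations has probability at least $e^{-Ck}$. Under each, the outputs have density at least $e^{-Ck}$ on $[0,1]^{Mk}$. For every such output, some continuation is missing from the list at the end of the block. So the true word is omitted there with conditional probability at least $e^{-C_4k}$.

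Take $\beta'=1/(2C_3C_4)$. The probability of no omission in $(T,2T]$ is then at most $\exp(-c\sqrt T/\log T)$. Apply the Borel–Cantelli lemma with $T=2^j$.

*Part (v).* Discard a null set of $\theta$ so that part (i) also holds for all integer values of $\sigma$. Let $\mathcal T$ be the remote past of $(\xi_s)$, and let $\psi=\psi(x_0,z_1)$ be bounded with mean zero. For large integer $\sigma$ we have $I<H$, so $E[\psi\mid\mathcal G_\infty]=E[\psi\mid\mathcal G]$. Since $\mathcal T\subset\mathcal G_\infty$,
$$\|E[\psi\mid\mathcal T]\|_1\le\|E[\psi\mid\mathcal G]\|_1\le C\sqrt k/\sigma+\|E[\psi\mid y_s,\ s\le-k]\|_1 .$$
The second inequality holds because replacing the last $k$ outputs by pure noise changes the joint law by at most $C\sqrt k/\sigma$ in total variation.

The bound (A.6) has bounded mean, uniformly in $L$ and $\sigma\ge1$. By Lemma 8 and martingale convergence, the last term therefore tends to zero as $k\to\infty$, uniformly in $\sigma\ge1$. Letting $\sigma\to\infty$ and then $k\to\infty$ gives $E[\psi\mid\mathcal T]=0$.

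Thus $\xi_1$ is independent of $\mathcal T$. By stationarity and the Markov property, so is $(\xi_s)_{s\ge-n}$ for every $n$. Hence $\mathcal T$ is trivial. ∎
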